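# The Cost of Discreteness in the Traveling Salesman Problem with Many Drones

Claude

*Autonomous unpublished manuscript*

**Abstract.** A truck of unit speed and $m$ drones of speed $\alpha\ge1$ serve $n$ uniform random customers in the unit square. Drones have unlimited range and deliver one parcel per flight. In the discrete model, a flight must join two distinct customer stops of the truck. In the continuous model, it may begin and end anywhere on the truck's path. As $n\to\infty$, the optimal makespans are asymptotic to $\beta_D(\alpha,m)\sqrt n$ and $\beta_C(\alpha,m)\sqrt n$. We prove that $\beta_D/\beta_C\sim\Phi(\alpha/m)$ as $m\to\infty$, uniformly in $\alpha$, where $\Phi$ is given by a variational formula in first-passage percolation. Moreover, $\beta_D\sim\Phi(\alpha/m)/\sqrt{2\alpha m}$ when both parameters tend to infinity. We show that $\Phi(\lambda)-1$ has exact order $\lambda^2$ as $\lambda\to0$, and that $\Phi(\lambda)=c_0\sqrt{2\lambda}+O(1)$, where $c_0$ is the Aldous–Krikun constant. Consequently, $\beta_D$ has order $1/m+1/\sqrt{\alpha m}$ for all $\alpha$ and $m$. As $\alpha m\to\infty$, launching only at customers is asymptotically free if and only if $\alpha/m\to0$.

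## 1 Introduction

Formula-based estimates of routing cost go back to the following result of Beardwood, Halton and Hammersley (1959).

**Theorem 1 (BHH).** If $X_1,X_2,\ldots$ are independent with density $f$ on $[0,1]^2$, then, almost surely,
$$\lim_{n\to\infty}\frac{\mathsf{TSP}(\{X_1,\ldots,X_n\})}{\sqrt n}=\beta_{\mathsf{TSP}}\int\sqrt f .$$

In the Traveling Salesman Problem with Drone (TSPD), a drone leaves and rejoins the truck at customer nodes (Murray and Chu, 2015; Agatz et al., 2018). Versions with several drones are studied by Murray and Raj (2020) and Morandi et al. (2022). Lee, Hwang and Kwon (2026) proved a BHH-type limit for one drone and uniform demand. Their bounds on the constant differ by a factor of about two when the drone is twice as fast as the truck. For an infinitely fast drone, they leave the interval from $0.1468$ to $0.7071$.

Carlsson and Song (2018) and Jones and Carlsson (2026) analyze a relaxation, with one and several sidekicks respectively, in which launch and recovery may occur anywhere. The square-root dependence on the speed ratio comes from this line of work. Sweeping by parallel lanes and bounding the area near a tour, both of which we use, are also familiar from continuous approximation.

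Lee et al. call the gap between the two models the *cost of discreteness*. In their heuristic experiments it is modest for speed ratios up to 3 and rises again at 5. They also observe that the discrete truck must visit half of the customers, which links the TSPD to the $k$-TSP. That observation is our starting point.

This paper determines the cost of discreteness for large fleets. We always let $n\to\infty$ first, with the speed $\alpha$ and the fleet size $m$ fixed, to obtain constants $\beta_D$ and $\beta_C$ for the discrete and continuous Euclidean models. The table gives their asymptotic behavior. Every sequence with $\alpha m\to\infty$ has a subsequence in one of its rows. The function $c(\cdot)$ and the constant $c_0$ are recalled in Section 2.2, and $\kappa$ and $\Phi$ are introduced in Section 3.3.

| Regime | $\beta_D$ | $\beta_D/\beta_C$ |
|---|---|---|
| $m\to\infty$, $\alpha$ bounded | $\kappa(\alpha)/\sqrt m$ | $1$ |
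| $\alpha\to\infty$, $\alpha/m\to0$ | $1/\sqrt{2\alpha m}$ | $1$ |
| $m\to\infty$, $\alpha/m\to\lambda\in(0,\infty)$ | $\Phi(\lambda)/\sqrt{2\alpha m}$ | $\Phi(\lambda)>1$ |
| $m\to\infty$, $\alpha/m\to\infty$ | $c_0/m$ | $c_0\sqrt{2\alpha/m}$ |
| $m$ fixed, $\alpha\to\infty$ | $c(\frac1{m+1})/(m+1)$ | order $\sqrt\alpha$ |

We make three contributions. The first is the exact formula for $\Phi$. A customer at distance $y$ from the truck's route needs a flight of duration about $2y/\alpha$. The truck must therefore find stops with suitable time gaps while advancing as fast as possible. We put a price on flight durations, which turns synchronization into a first-passage problem, and we prove that there is no duality gap.

The second is the law $\Phi(\lambda)-1=\Theta(\lambda^2)$ for small $\lambda$. For a rectilinear truck, with $\alpha,m\to\infty$, the penalty instead has order $\lambda$.

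The third is the identification of the remaining regimes. This gives the order of $\beta_D$ for all parameter values, and it identifies the fast-drone limit in the model of Lee et al. as $c(1/2)/2$.

Our first-passage problem resembles that of Howard and Newman (1997), but edges may have negative cost and points cannot be reused. In this respect it is closer to greedy paths (Gandolfi and Kesten, 1994; Aldous and Krikun, 2005; Verges, 2024). We prove the estimates we need directly.

Section 2 collects known tools, and Section 3 defines the models and states the results. Upper and lower bounds occupy Sections 4 and 5 and are matched in Section 6. Section 7 treats the rectilinear truck.

**Notation.** We write $|\cdot|$ for the Euclidean norm and for the length of a curve. Let $Q_s=[0,s]^2$, let $\Pi$ be a Poisson process of unit intensity on $\mathbb R^2$, and put $\Pi_s=\Pi\cap Q_s$. The letter $C$ denotes an absolute constant that may change from line to line. "With high probability" (whp) means with probability tending to one.

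## 2 Preliminaries

### 2.1 The Existence of the Limit

**Theorem 2 (Rhee, 1993).** Let $\mathcal L$ be a positively homogeneous, translation-invariant functional on finite planar sets, with $\mathcal L(\emptyset)=0$. Suppose that it is subadditive, up to an additive constant, over the partitions of $Q_1$ into four and into nine equal squares. Suppose also that $|\mathcal L(F\cup G)-\mathcal L(F)|\le K\sqrt{\#G}$ for some $K$ and all finite $F,G\subset Q_1$. Then, for independent uniform points in $Q_1$, $\mathcal L(\{X_1,\ldots,X_n\})/\sqrt n$ converges almost surely to a constant.

### 2.2 Tours through a Fraction of the Points

Let $L(s,\delta)$ be the length of a shortest cycle through $\lceil\delta\,\#\Pi_s\rceil$ points of $\Pi_s$.

**Theorem 3 (Aldous and Krikun, 2005, Theorem 1 and Lemma 3).** For $0<\delta\le1$, we have $L(s,\delta)/s^2\to\delta c(\delta)$ in $L^2$. The function $c$ is nondecreasing, and $c_0:=c(0+)>0$. The least average edge length of a path joining two given opposite corners of $Q_s$ through distinct points of $\Pi_s$ tends to $c_0$ almost surely.

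### 2.3 Two Poisson Estimates

**Lemma 1 (BK inequality; van den Berg, 1996).** Let $A_1,\ldots,A_q$ be increasing events that depend on a bounded region. The probability that $\Pi$ has pairwise disjoint subsets $S_1\in A_1,\ldots,S_q\in A_q$ is at most $\prod_i\mathbb P(\Pi\in A_i)$.

**Lemma 2.** Fix $\varepsilon\in(0,1)$ and put $b=2/\varepsilon$. Whp as $s\to\infty$, every rectifiable curve $\Gamma$ and every $y\ge0$ satisfy
$$\#\{x\in\Pi_s:\operatorname{dist}(x,\Gamma)>y\}\ge(1-\varepsilon)s^2-2(y+b)(|\Gamma|+3s).$$

*Proof.* Tile $Q_s$, except for an area $O(s)$, by cells of side $1/\varepsilon$. The number $N$ of points in a cell satisfies
$$\mathbb E(\varepsilon^{-2}-N)_+=\mathbb E(N-\varepsilon^{-2})_+\le1/(2\varepsilon).\tag{1}$$
By the law of large numbers, whp every union of cells contains at least its area minus $\frac23\varepsilon s^2$ points. Cells within distance $y$ of $\Gamma$ lie in its $(y+b)$-neighborhood, which has area at most $2(y+b)|\Gamma|+\pi(y+b)^2$. This proves the claim if $y+b\le s$. Otherwise the right side of the claim is negative. ∎

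## 3 The TSPD with Several Drones

### 3.1 The Models Defined

Fix a real $\alpha\ge1$ and an integer $m\ge1$.

**Definition 1.** A *continuous schedule* of makespan $T$ consists of a 1-Lipschitz truck path $\gamma:[0,T]\to\mathbb R^2$ and a set of sorties. The path starts and ends at the same point, its *base*. A *sortie* to a customer $x$ occupies a time interval $(t_1,t_2)\subset[0,T]$ with
$$|\gamma(t_1)-x|+|x-\gamma(t_2)|\le\alpha(t_2-t_1).$$
Each sortie is assigned to one of $m$ drones, and the intervals of one drone are disjoint. Every customer lies on $\gamma$ or has a sortie.

The schedule is *discrete* if, in addition, the following hold.

- There are distinct customers $v_0,\ldots,v_{k-1}$, called *stops*, and times $0=a_0\le a_0'\le a_1\le\cdots\le a_k'=T$. With $v_k=v_0$, the truck is at $v_i$ throughout the *visit* $[a_i,a_i']$.
- Every sortie begins during a visit and ends during a visit to a different stop.
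- Every customer that is not a stop has a sortie.

Let $\mathcal L_C(\mathcal X)$ and $\mathcal L_D(\mathcal X)$ be the infimal makespans for a customer set $\mathcal X$. For $m=1$, $\mathcal L_D$ is the speed-scaled Euclidean TSPD of Lee et al. By projection, we may assume that $\gamma$ stays in any given square containing the customers.

The drones may operate asynchronously, but most of our discrete constructions use only *rings*. In a ring of duration $t\ge|v-v'|$, the truck launches up to $m$ drones at a stop $v$, drives to the next stop $v'$, and recovers all of them once time $t$ has elapsed.

### 3.2 The Existence of the Limit

In this subsection, $\mathcal L$ and $\beta$ refer to either model.

**Lemma 3.** For customer sets in $Q_s$:

(a) $\mathcal L(\mathcal X)\le Cs(1+\sqrt{\#\mathcal X/m})$.

(b) Schedules for disjoint sets can be merged at an extra cost of at most the length of any given cycle through their bases.

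(c) $|\mathcal L(F\cup G)-\mathcal L(F)|\le Cs\sqrt{\#G}$.

*Proof.* (a) Order the customers along a Hilbert curve, which maps a parameter interval of length $u$ to a set of diameter at most $Cs\sqrt u$. Stop at the first customer, at every $(m+1)$st one thereafter, and at the last. Serve the others by rings between consecutive stops. There are at most $\lceil\#\mathcal X/m\rceil$ rings, so the Cauchy–Schwarz inequality gives the bound.

(b) Replace the final visit of each schedule by a drive to the next base, and make the pending recoveries there. Each affected flight grows by at most the length of this drive. It remains feasible because $\alpha\ge1$.

(c) Assume $F\cap G=\emptyset$. Parts (a) and (b) bound $\mathcal L(F\cup G)$ from above. The opposite bound is trivial for $\mathcal L_C$. In a discrete schedule, each stop has at most $m$ launches and $m$ recoveries. Cancel the stops in $G$ and their sorties. If the base is canceled, shift time cyclically to start at the first remaining stop, if there is one. At most $2m\,\#G$ customers of $F$ lose service, and (a) and (b) restore it. ∎

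**Theorem 4.** There are constants $\beta_D(\alpha,m)$ and $\beta_C(\alpha,m)$ such that, for independent points with any density $f$ on $Q_1$,
$$\frac{\mathcal L(\{X_1,\ldots,X_n\})}{\sqrt n}\to\beta(\alpha,m)\int\sqrt f\qquad\text{almost surely.}$$

*Proof.* The uniform case follows from Theorem 2 and Lemma 3.

Next let $f$ be constant on each of finitely many squares $S_i$ at mutual distance greater than $2\eta>0$, and zero elsewhere. It suffices to show that $\mathcal L(\mathcal X)=\sum_i\mathcal L(\mathcal X\cap S_i)+O(n^{1/4})$. Lemma 3(b) gives one inequality.

For the other, cut a near-optimal schedule into $O(\sqrt n)$ pieces of duration at most $\eta/\alpha$. Cancel the sorties and visits that contain a cut time, together with the sorties using those visits. This affects $O(\sqrt n)$ customers, who can be served again at cost $O(n^{1/4})$. Each piece serves only customers within $\eta$ of its starting point, hence in a single square.

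For each square, take a cycle of length $O(n^{1/4})$ through the endpoints of its pieces, and double every second edge. Together with the pieces, this forms a connected Eulerian multigraph. Pieces can be run backward, so an Euler circuit gives the required schedule.

Finally, any $f$ is within $\varepsilon$ in $L^1$ of such a step density. The two samples can be coupled to differ in an asymptotic fraction at most $\varepsilon$ of their points. By Lemma 3(c) and Cauchy–Schwarz, both sides of the claim change by $O(\sqrt\varepsilon)$. ∎

For a Poisson process of intensity $\rho$ on $Q_s$, it follows that $\mathcal L/s^2\to\beta\sqrt\rho$ in $L^1$. Suppose that, for some $s$, a schedule for part of this process has expected makespan $\bar T$ and leaves an expected number $\bar N$ of customers unserved. Serve these by Lemma 3, tile a large square with independent copies, and merge. This gives
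$$\beta\sqrt\rho\le\frac{\bar T}{s^2}+C\sqrt{\frac{\bar N}{ms^2}}+\frac Cs.\tag{2}$$
Lemma 3(a) also gives $\beta_C\le\beta_D\le C/\sqrt m$. Slowing the clock shows that
$$\beta(\alpha',m)\le\beta(\alpha,m)\le(\alpha'/\alpha)\,\beta(\alpha',m)\qquad(\alpha\le\alpha').\tag{3}$$

### 3.3 The Main Results

A *price function* is a bounded nondecreasing function $g:[0,\infty)\to[0,\infty)$. We regard $g(t)$ as the payment for a sortie of duration $t$. The net cost of an edge of length $\ell$, when waiting is allowed, is
$$\phi_g(\ell)=\inf_{t\ge\ell}\,(t-g(t)),\qquad\text{so that}\qquad\ell-\sup g\le\phi_g(\ell)\le\ell .$$
A *chain* is a sequence $\chi=(x_0,\ldots,x_k)$ of distinct points of $\Pi$. Its cost is $H_g(\chi)=\sum_i\phi_g(|x_i-x_{i-1}|)$.

Let $B(u,v)$ be the open rectangle of points that project strictly between $u$ and $v$ on the line $uv$ and lie at distance less than $|u-v|$ from that line. Define $W_g(u,v)$ as the minimum of $|u-v|$ and of
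$$|u-x_0|+H_g(\chi)+|x_k-v|\tag{4}$$
over chains in $B(u,v)$.

Consecutive rectangles along a line are disjoint, and $\phi_g(\ell)\le\ell$. Hence $W_g$ is subadditive along lines. With $e_1=(1,0)$, Kingman's (1968) theorem gives, almost surely,
$$\mu(g):=\lim_{r\to\infty}\frac{W_g(0,re_1)}r=\inf_{r\in\mathbb N}\frac{\mathbb EW_g(0,re_1)}r\in[-\infty,1].\tag{5}$$
The limit extends from integer to real $r$ because $W_g(0,re_1)-r$ is nonincreasing. For $\lambda>0$, define
$$\psi(\lambda)=\sup_g\,\inf_{\tau>0}\frac1\tau\Big(\mu(g)+\lambda\int_0^\tau g\Big),\qquad\Phi(\lambda)=\sqrt{2/\lambda}\;\psi(\lambda).\tag{6}$$
Only price functions with $\mu(g)\ge0$ contribute to the supremum.

**Theorem 5.**

(i) The cost of discreteness satisfies
$$\lim_{m\to\infty}\ \sup_{\alpha\ge1}\left|\frac{\beta_D(\alpha,m)}{\Phi(\alpha/m)\,\beta_C(\alpha,m)}-1\right|=0.$$

(ii) As $\alpha\to\infty$, $\sqrt{2\alpha m}\,\beta_C\to1$ uniformly in $m$. Hence $\beta_D\sim\Phi(\alpha/m)/\sqrt{2\alpha m}$ as $\min(\alpha,m)\to\infty$.

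(iii) For fixed $\alpha$ and $m\to\infty$, $\sqrt m\,\beta_D$ and $\sqrt m\,\beta_C$ have a common limit $\kappa(\alpha)\ge(2\alpha)^{-1/2}$. If $\alpha>1$, then $\kappa(\alpha)\le(2\sqrt{\alpha^2-1})^{-1/2}$.

(iv) For fixed $m$ and $\alpha\to\infty$, $\beta_D\to c(\frac1{m+1})/(m+1)$.

For example, $0.500\le\kappa(2)\le0.538$ and $0.408\le\kappa(3)\le0.421$.

**Theorem 6.** The function $\Phi$ is continuous and nondecreasing, and
$$1+\lambda^2/800\le\Phi(\lambda)\le1+C\lambda^2\qquad(0<\lambda\le2),\tag{7}$$
$$c_0\sqrt{2\lambda}\le\Phi(\lambda)\le c_0\sqrt{2\lambda}+2\qquad(\lambda>0).\tag{8}$$

**Corollary 1.** For all $\alpha\ge1$ and $m\ge1$, $\beta_D$ lies within absolute constant factors of $1/m+1/\sqrt{\alpha m}$. Along any sequence with $\alpha m\to\infty$, we have $\beta_D/\beta_C\to1$ if and only if $\alpha/m\to0$.

## 4 Upper Bounds

Several constructions divide $Q_s$ into horizontal lanes, which the truck traverses in alternating directions. For fixed $\alpha$ and $m$, the turns cost $O(s)$ and the boundary affects $O(s)$ customers on average. Both effects vanish in (2) as $s\to\infty$.

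### 4.1 Straight Lanes

**Proposition 1.** (a) $\limsup_{\alpha\to\infty}\sup_m\sqrt{2\alpha m}\,\beta_C\le1$.

(b) For fixed $\alpha>1$, $\limsup_{m\to\infty}\sqrt m\,\beta_C\le(2\sqrt{\alpha^2-1})^{-1/2}$.

*Proof.* The truck follows the center lines of lanes of width $w$ at full speed, which costs $1/w$ per unit area. Let $y$ denote the distance of a customer of $\Pi$ from its center line.

(a) Fix $\varepsilon\in(0,1/4)$ and take $w=(1-3\varepsilon)\sqrt{2\alpha m}$. Cut each lane into sections of length $\varepsilon w$. While the truck is in a customer's section, any time interval of length $2(y+\varepsilon w)/\alpha\le2w/\alpha$ suffices for its sortie. The sum of these lengths over a section has mean
$$\varepsilon w^2\cdot\frac2\alpha\Big(\frac w4+\varepsilon w\Big)\le(1-2\varepsilon)\varepsilon wm .$$
By the Chernoff bound, the sum exceeds $(1-\varepsilon)\varepsilon wm$ with probability exponentially small in $w^2$. Leave such sections unserved.

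In the other sections, give each sortie in turn to the least loaded drone. Every load is then at most $(1-\varepsilon)\varepsilon w+2w/\alpha$, which is at most $\varepsilon w$ once $\alpha\ge2/\varepsilon^2$. Thus (2) gives $\beta_C\le(1+o(1))/w$, uniformly in $m$.

(b) Take $w^2=2(1-\varepsilon)m\sqrt{\alpha^2-1}$. Give each customer the interval of length $2y/\sqrt{\alpha^2-1}$ centered at the moment when the truck passes it. This sortie is feasible by Pythagoras' theorem. The number of other intervals covering its launch time is Poisson with mean at most $(1-\varepsilon)m$. Cancel the sortie if this number is at least $m$. The remaining intervals overlap at most $m$-fold, so $m$ drones can fly them. The expected canceled fraction tends to zero, and (2) applies. ∎

### 4.2 Large Fleets of Fixed Speed

**Proposition 2.** For fixed $\alpha$, $\sqrt m\,\beta_D$ and $\sqrt m\,\beta_C$ converge to the same limit as $m\to\infty$.

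*Proof.* Let $\kappa=\liminf\sqrt m\,\beta_C$. Since $\beta_C\le\beta_D$, it suffices to prove $\limsup\sqrt m\,\beta_D\le\kappa$. We use one continuous schedule as a template for all large fleets.

Fix a small $\varepsilon>0$, use cells of side $1/\varepsilon$, and call a sortie *long* if its duration exceeds $3/\varepsilon^2$. Choose a large $m_0$ with $\sqrt{m_0}\,\beta_C(\alpha,m_0)<\kappa+\varepsilon$. Then choose a large multiple $s$ of $1/\varepsilon$ with $s\ge\sqrt{m_0}/\varepsilon$. Some realization of $\Pi_s$ has a continuous $m_0$-drone schedule with
$$T\le\frac{(\kappa+\varepsilon)s^2}{\sqrt{m_0}},\qquad\sum_zn_z\ge(1-2\varepsilon)s^2,\qquad\sum_z(n_z-\varepsilon^{-2})_+\le\varepsilon s^2,$$
where $n_z$ counts the customers in cell $z$ that have long sorties. The second inequality is Lemma 2 with $y=3\alpha/\varepsilon^2$, since $T/s^2$ is small. The third follows from (1). Together they give $\sum_z(\varepsilon^{-2}-n_z)_+\le3\varepsilon s^2$.

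Fix this template. Let $m\to\infty$, put $k=\lfloor m/m_0\rfloor$, and consider new customers of intensity $k$ in $Q_s$. Slow the template by the factor $1+2\varepsilon$, and replace each drone by $k$ drones. Moving a customer within its cell lengthens its flight by less than $3/\varepsilon$. Each long sortie can therefore serve any $k$ customers of its cell, with time to spare.

List the finitely many distinct launch and recovery times, together with $0$ and $T$. Whp we can choose distinct new customers within $o(1)$ of the truck's positions at these times. Use them as stops, and close the tour at cost $o(1)$. All timing constraints have slack, so this is a discrete schedule. On average it leaves at most $(3\varepsilon+o(1))ks^2$ customers unserved. Now (2) with $\rho=k$ gives $\limsup\sqrt m\,\beta_D\le\kappa+C\sqrt\varepsilon$. ∎

### 4.3 Ring Patterns from Duality

A *rule* of span $r\in\mathbb N$ selects, as a measurable function of $\Pi\cap B(0,re_1)$, a possibly empty chain in that rectangle. It also assigns to each edge a duration at least equal to its length, which makes the edge a ring. The *time* of the rule is the sum of these durations and of the two end segments in (4). For the empty chain, the time is $r$.

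**Lemma 4.** Let $A>\psi(\lambda)$, and let $J\ge5$ be an integer. There are $h>0$ and a rule, of some span $r$, with the following properties:

- its expected time is at most $Ah(J+1)r$;
- for $1\le i\le J$, its expected number of rings of duration at least $ih$ is at least $\lambda h(J-1-i)r$.

*Proof.* We first find $\tau>0$ such that
$$F(\tau,g):=\mu(g)+\lambda\int_0^\tau g-A\tau\le0\qquad\text{for every }g.\tag{9}$$
Put $\tau_1=2/(A-\psi(\lambda))$. Each individual $g$ satisfies this inequality at some $\tau\in[0,\tau_1]$. Indeed, if $\mu(g)\le0$, take $\tau=0$. Otherwise, choose $\tau$ so that the ratio in (6) is at most $\psi(\lambda)+1/\tau_1$. If $\tau>\tau_1$, replacing it by $\tau_1$ raises the ratio by at most $1/\tau_1$, because $\mu(g)\le1$ and $\tau^{-1}\int_0^\tau g$ is nondecreasing.

The function $F$ is continuous and convex in $\tau$. It is concave in $g$ on the convex set $\{\mu>-\infty\}$, since $W_g$ is an infimum of affine functions of $g$. As $[0,\tau_1]$ is compact, the minimax theorem (Fan, 1953) gives a single $\tau$ satisfying (9). Taking $g=0$, for which $\mu(g)=1$, shows that $\tau>0$.

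Set $h=\tau/J$. Consider the vectors $(\theta,\nu_1,\ldots,\nu_J)$ for which some rule has, per unit span, expected time at most $\theta$ and at least $\nu_i$ expected rings of duration at least $ih$. Let $\mathcal K$ be the closure of this set. It is convex, because rules can be placed side by side and joined without extra time. It suffices to prove that
$$\big(A\tau,\ \lambda(\tau-h),\ldots,\lambda(\tau-Jh)\big)\in\mathcal K .$$
If this fails, a separating hyperplane gives $a,g_1,\ldots,g_J\ge0$ with
$$\inf_{\mathcal K}\Big(a\theta-\sum_ig_i\nu_i\Big)>aA\tau-\lambda\sum_ig_i(\tau-ih).$$
Since $\theta\ge0$ on $\mathcal K$, we may increase $a$ slightly and then normalize to $a=1$. Let $g=\sum_ig_i\mathbf 1_{[ih,\infty)}$. The chain and durations attaining $W_g(0,re_1)$ form a rule, so by (5) the left side is at most $\mu(g)$. The right side equals $A\tau-\lambda\int_0^\tau g$. This contradicts (9). ∎

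**Proposition 3.** For every $\lambda>0$,
$$\limsup_{\alpha\to\infty}\ \sup_{m\ge\alpha/\lambda}\sqrt{2\alpha m}\,\beta_D(\alpha,m)\le\Phi(\lambda).$$

*Proof.* Fix $A$, $J$ and the rule of Lemma 4. Let the customers have intensity $\rho=\lambda m/\alpha\ge1$, and obtain $\Pi$ from them by independent thinning. Use lanes of width $w=\alpha h(J-4)$, and apply the rule in consecutive rectangles along each center line. For large $\alpha$, these rectangles lie inside their lanes. The expected time per unit area is at most $A(J+1)/(\alpha(J-4))$.

Let $u$ be the largest multiple of $r$ with $u+r\le\alpha h/2$, and cut the lanes into sections of length $u$. A customer at distance $y$ from its center line has *class* $i\in\{2,\ldots,J-3\}$ if
$$(i-2)h\le2y/\alpha<(i-1)h.$$
It is within $y+u+r$ of every stop in its section. Hence any ring of that section with duration at least $ih$ can serve it.

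In one section, the number $N_i$ of customers of class at least $i$ is Poisson with mean $mu\lambda h(J-2-i)$. The number $R_i$ of rings of duration at least $ih$ is a sum of $u/r$ independent copies of a fixed nonnegative variable. Its mean is at least $u\lambda h(J-1-i)$. By Chernoff bounds, $N_i\le mR_i$ for all $i$, except with probability exponentially small in $\alpha$, uniformly in $m$.

When these inequalities hold, assigning customers in decreasing order of class serves the whole section. Customers used as stops simply need no sortie. By Cauchy–Schwarz, the expected fraction of customers in the other sections is exponentially small. Since $\rho/m=\lambda/\alpha$, inequality (2) gives
$$\sqrt{\lambda\alpha m}\,\beta_D=\alpha\sqrt\rho\,\beta_D\le A\,\frac{J+1}{J-4}+o(1).$$
Let $J\to\infty$ and $A\downarrow\psi(\lambda)$. ∎

### 4.4 The Fast-Drone Limit

**Proposition 4.** Let $\delta=1/(m+1)$. Then $\beta_D\ge\delta c(\delta)\ge c_0/(m+1)$, and $\beta_D\to\delta c(\delta)$ as $\alpha\to\infty$.

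*Proof.* The lower bound is the counting argument of Lee et al. Each stop launches at most $m$ sorties, so at least a fraction $\delta$ of the customers are stops.

Conversely, take the cycle attaining $L(s,\delta)$, and turn each edge of length $\ell$ into a ring of duration $\ell+4s/\alpha$. This serves all of $\Pi_s$ unless $\#\Pi_s\le m+1$. By (2),
$$\beta_D\le\mathbb EL(s,\delta)/s^2+4s/\alpha+C/s.$$
Let $\alpha\to\infty$ and then $s\to\infty$. ∎

## 5 Lower Bounds

### 5.1 The Workload Lower Bound

**Proposition 5.** For all $\alpha$, $m$ and $\varepsilon\in(0,1)$, we have $\beta_C\ge(1-\varepsilon)/(\sqrt{2\alpha m}+4/\varepsilon)$.

*Proof.* Consider a schedule of makespan $T$ for $\Pi_s$, and put $L=T+3s$. By Lemma 2, whp at least $(1-\varepsilon)s^2-2bL-\alpha tL$ sorties last longer than $t$, for every $t\ge0$. Integrating over $t$ gives
$$mL\ge\frac{\big((1-\varepsilon)s^2-2bL\big)_+^2}{2\alpha L}.$$
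Rearrange, divide by $s^2$, and let $s\to\infty$. ∎

### 5.2 The Cost of an Arbitrary Chain

The constant $\mu(g)$ concerns chains that cross a rectangle. An optimal truck may turn back and revisit a region many times, so we must extend the bound to all chains. Fix $g$ with $\mu=\mu(g)\ge0$, and let $M\ge1$ be an upper bound for $g$. Define the *deficit* of a chain by
$$\Delta(\chi)=\mu\operatorname{diam}\chi-H_g(\chi).$$
Since $\mu\le1$, a chain with $j$ edges has deficit at most $Mj$.

The decomposition in the next proof is in the spirit of the bridge decomposition of Hammersley and Welsh (1962).

**Lemma 5.** Fix $\varepsilon>0$. Whp as $R\to\infty$, every chain in $Q_{3R}$ of length at most $R$ has $\Delta(\chi)<\varepsilon R$.

*Proof.* Choose $\delta\in(0,1)$ with $8/\log(1/\delta)<\varepsilon/2$, and put $\eta=\varepsilon\delta/6$.

We first make (5) uniform. Consider pairs $u\ne v$ in $[-R,4R]^2$. Parametrize them by $u/R$, the direction of $v-u$, and $|v-u|/R$. By compactness, there is a finite family of pairs $(u',v')$, fixed up to scaling by $R$, with the following property. The closure of each $B(u,v)$ lies in some $B(u',v')$ with $|u-u'|,|v-v'|\le\eta R/5$.

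By (5) and isometry invariance, whp $W_g(u',v')\ge\mu|u'-v'|-\eta R/5$ throughout this family. Then (4) is at least $\mu|u-v|-\eta R$ for every such $u,v$ and every chain in the closure of $B(u,v)$. This has two consequences for chains in $Q_{3R}$.

- Call a chain *taut* if its endpoints realize its diameter. Taking $u,v$ to be these endpoints gives $H_g\ge\mu\operatorname{diam}-\eta R$.
- For a chain of diameter at most $d\le R$, taking $u,v=x_0\mp de_1$ gives $H_g\ge-3d-\eta R$.

Split $\chi$ at a pair of points realizing its diameter. This gives an initial part, a taut middle part and a final part. Split the initial and final parts recursively. The edges of $\chi$ are thereby partitioned into taut chains whose diameters sum to at most $R$.

Let $N(d)$ count the taut chains of diameter greater than $d$. Then $\int_0^R(N(x)+1)\,dx\le2R$, so some $d\in[\delta R,R]$ satisfies
$$(N(d)+1)\,d\le2R/\log(1/\delta).$$
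Stop the recursion at parts of diameter at most $d$. This leaves $N=N(d)\le1/\delta$ taut chains and at most $N+1$ chains of diameter at most $d$. Either $\operatorname{diam}\chi\le d$, or the first taut chain has the full diameter. In both cases,
$$\Delta(\chi)\le d+3d(N+1)+(2N+1)\eta R<\varepsilon R.\qquad∎$$

We pass to long chains by coarse-graining and disjoint occurrence, a method familiar from lattice first-passage percolation (Kesten, 1986).

**Lemma 6.** For every $\varepsilon>0$ there is $R=R(g,\varepsilon)$ with the following property. Fix any $\Lambda_0>0$ and put $\Lambda=\Lambda_0s^2$. Whp as $s\to\infty$, every chain $\chi$ in $Q_s$ of length at most $\Lambda$ has all its points within distance $R$ of a curve $\Gamma$ with
$$|\Gamma|\le\Lambda,\qquad H_g(\chi)\ge\mu|\Gamma|-4\varepsilon\Lambda.$$

*Proof.* For $k\ge1$, let $p_k$ be the probability that $Q_{3R}$ contains a chain of length at most $R$ and deficit at least $k\varepsilon R$. This event is increasing. Put $p_0=1$. By Lemma 5, $p_k\le p_1\to0$ as $R\to\infty$, for $k\ge1$.

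The expected number of chains that start in $Q_{3R}$, have $j$ edges, and have length at most $R$ is
$$9R^2\,\frac{(2\pi R^2)^j}{(2j)!}.$$
For $j\ge6R$, this is at most $9R^2e^{-j}$. Hence $p_k\le9R^2e^{-k\varepsilon R/M}$ for $k\ge6M/\varepsilon$. We can therefore fix $R\ge M/\varepsilon$ with $\sum_{k\ge0}p_ke^{4k}\le2$.

Parametrize the polygon of $\chi$ by arc length, letting it rest at its endpoint afterward. For $0\le i<q:=\lfloor\Lambda/R\rfloor+1$, let $\chi_i$ consist of the vertices with parameter in $[iR,(i+1)R)$. Let $z_i$ be the cell, in a grid of side $R$, occupied at parameter $iR$. Then $\chi_i$ lies in the $3R$-square centered on $z_i$. There are at most $(s/R+2)^2\,9^q$ possible sequences $(z_i)$.

Put $k_i=\lfloor\Delta(\chi_i)_+/(\varepsilon R)\rfloor$, with $k_i=0$ if $\chi_i$ is empty. The $\chi_i$ use disjoint sets of points. By Lemma 1, the probability that some chain has $\sum_ik_i\ge q$ is at most
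$$(s/R+2)^2\,9^qe^{-4q}\Big(\sum_kp_ke^{4k}\Big)^q\le(s/R+2)^2(18e^{-4})^q\to0.$$
Outside this event, $\sum_i\Delta(\chi_i)\le2\varepsilon Rq$.

Let $\Gamma$ be the polygon through the first and last points of the nonempty $\chi_i$, in order. Fewer than $q$ edges join different $\chi_i$, and such an edge of length $\ell$ costs at least $\mu\ell-M$. Thus $H_g(\chi)\ge\mu|\Gamma|-3\varepsilon Rq$, and $3Rq\le4\Lambda$ for large $s$. ∎

### 5.3 The First-Passage Lower Bound

**Proposition 6.** For every $\lambda>0$,
$$\liminf_{m\to\infty}\ \inf_{\alpha\ge\lambda m}\alpha\,\beta_D(\alpha,m)\ge\psi(\lambda).$$

*Proof.* Fix $g$ as in Section 5.2 and a small $\varepsilon>0$. Take $R$ from Lemma 6, $b$ from Lemma 2, and $K=M/\varepsilon$. None of these depends on $\alpha$ or $m$. Since $0<\beta_D\le C/\sqrt m$, all large $m$ satisfy
$$6(K+R+b)\beta_D\le\varepsilon.\tag{10}$$
Fix such an $m$ and any $\alpha\ge\lambda m$. Whp $\Pi_s$ has a discrete schedule of makespan at most $\Lambda=(1+\varepsilon)\beta_Ds^2$.

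Pay $g(t)$ for each sortie of duration $t$, and select the drone with the largest earnings $E$. Disregard its sorties longer than $K$, and the one, if any, that ends in the final visit. These earn at most $\varepsilon\Lambda+M$ in total.

Form a chain $\chi$ from $v_0,\ldots,v_{k-1}$ by deleting the stops strictly between the launch and recovery stops of each remaining sortie of this drone. The chain has length at most $\Lambda$, and every stop is within $K$ of one of its points.

A remaining sortie of duration $t$ corresponds to an edge of length $\ell\le t$, and $t\ge\phi_g(\ell)+g(t)$. Every other edge is driven outside these sorties and takes time at least $\phi_g(\ell)$. Therefore
$$\Lambda\ge H_g(\chi)+E-\varepsilon\Lambda-M\ge\mu|\Gamma|+E-5\varepsilon\Lambda-M,\tag{11}$$
where $\Gamma$ is the curve of Lemma 6.

We now bound $E$ from below. Put $L=|\Gamma|+3s$, which is at most $3\beta_Ds^2$ for large $s$. Define $\tau$ by $\alpha\tau L=(1-2\varepsilon)s^2$. A customer farther than $K+R+\alpha t/2$ from $\Gamma$ needs a sortie longer than $t$. By Lemma 2 and (10), at least $\alpha L(\tau-t)$ sorties last longer than $t$, for every $t\ge0$. Since $g$ is nonnegative and nondecreasing, the fleet earns at least $\alpha L\int_0^\tau g$. Hence $E\ge\lambda L\int_0^\tau g$.

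Substituting in (11) gives
$$(1+5\varepsilon)\Lambda+3s+M\ge L\Big(\mu+\lambda\int_0^\tau g\Big)=\frac{(1-2\varepsilon)s^2}{\alpha}\cdot\frac1\tau\Big(\mu+\lambda\int_0^\tau g\Big).$$
Bound the last factor by its infimum over $\tau$, divide by $s^2$, and let $s\to\infty$. The result follows because $\varepsilon$ and $g$ were arbitrary. ∎

## 6 The Cost of Discreteness

### 6.1 A Chain with Uniform Steps

For small $\lambda$, the drones are fully used when ring durations are uniformly distributed on an interval starting at zero. The chain must therefore contain short edges, and these must be nearly horizontal. We obtain them by choosing two points at a time.

**Lemma 7.** Using auxiliary randomness, one can select distinct points of $\Pi$ whose successive increments $(\xi_i,\zeta_i)$, starting from the origin, form independent and identically distributed pairs with
$$\xi_1\sim\mathrm{Uniform}(\tfrac12,1),\qquad\xi_2\sim\mathrm{Uniform}(0,\tfrac12),\qquad\mathbb E\zeta_i=0,\qquad\mathbb E[\zeta_i^2/\xi_i]<\infty.$$

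*Proof.* Split $\Pi$ into four independent processes of intensity $1/4$. Successive moves alternate between two pairs of these processes. We describe a move from the origin that uses the pair $\mathcal A,\mathcal B$. A fair coin decides which vertical direction counts as upward.

Let $Z_0$ be the lowest point of $\mathcal A$ in $(\frac12,1)\times(0,\infty)$. For $j\ge1$, let $Z_j$ be the lowest point of $\mathcal A$ in this strip that is more than one unit higher than $Z_{j-1}$. The abscissas are uniform, and the height of $Z_j$ has second moment at most $C(j+1)^2$.

The regions
$$Z_j+\{(x,y):0<x<\tfrac12,\ 0\le y<x^{1/4}\},\qquad j\ge0,$$
are disjoint. Give a point $Z_j+(x,y)$ of $\mathcal B$ in the $j$th region the label $(x,\,jx^{1/4}+y)$. This is an area-preserving bijection onto $(0,\frac12)\times[0,\infty)$. The labels therefore form a Poisson process of intensity $1/4$, independent of $\mathcal A$.

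Let $(\xi_2,S)$ be the lowest label. Then $\xi_2$ is uniform, and $S$ is an independent exponential variable. Move first to $Z_j$, where $j=\lfloor S\xi_2^{-1/4}\rfloor$, and then to the point carrying this label.

The index $j$ is independent of $\mathcal A$ and has finite second moment. Hence $\xi_1$ is uniform and $\mathbb E\zeta_1^2<\infty$. Also $\zeta_2^2/\xi_2\le\xi_2^{-1/2}$, which is integrable. The coin gives $\mathbb E\zeta_i=0$.

A move inspects only abscissas between $\frac12$ and $\frac32$ ahead of its start, and it advances by more than $\frac12$. Moves that use the same pair of processes thus inspect disjoint strips. The moves are therefore independent and identically distributed. ∎

### 6.2 Proof of Theorem 6

Put $\sigma=\sqrt{2/\lambda}$, so that $\Phi=\sigma\psi$.

*The upper bound in (7).* The map $(x,y)\mapsto(\sigma x,y/\sigma)$ preserves the law of $\Pi$. Apply it to the chain of Lemma 7. Each edge then has length $\ell$ with
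$$\sigma\xi\le\ell\le\sigma\xi+\frac{\zeta^2}{2\sigma^3\xi},$$
and its cost is at most $\ell-g(\sigma\xi)$. On average, a pair of edges advances by $\sigma$ and costs at most $\sigma+C\sigma^{-3}-\frac2\sigma\int_0^\sigma g$.

Up to abscissa $r$, the vertical displacement is $o(r)$. The law of large numbers therefore gives
$$\mu(g)+\lambda\int_0^\sigma g\le1+C\sigma^{-4}\qquad\text{for every }g.\tag{12}$$
Take $\tau=\sigma$ in (6).

*The lower bound in (7).* Here $\sigma\ge1$. For $\theta>0$, let $g(t)=\frac12\min(t,\sigma)+1/\theta$. Direct calculation gives
$$\phi_g(\ell)=\frac\ell2+\frac{(\ell-\sigma)_+}2-\frac1\theta,\qquad\inf_{\tau>0}\frac1\tau\Big(\frac12+\lambda\int_0^\tau g\Big)=\frac1\sigma+\frac\lambda\theta.\tag{13}$$
Take $\theta=400\sigma^3$. Using polar coordinates and $1-\cos\omega\ge2\omega^2/\pi^2$ on $[-\pi,\pi]$, we get
$$I:=\int_{\mathbb R^2}e^{-\theta(\phi_g(|z|)-z\cdot e_1/2)}dz\le e\sqrt{\frac{\pi^3}\theta}\int_0^\infty\sqrt\ell\,e^{-\theta(\ell-\sigma)_+/2}d\ell\le\frac{e\pi^{3/2}}{20}<1.$$
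Hence the expected number of chains in $B(0,re_1)$ with $H_g(\chi)\le\frac12(x_k-x_0)\cdot e_1-\varepsilon r$ is at most $2r^2e^{-\theta\varepsilon r}/(1-I)$. This tends to zero for every $\varepsilon>0$, so $\mu(g)\ge\frac12$. By (13), $\Phi\ge1+\lambda\sigma/\theta=1+\lambda^2/800$.

*The bounds in (8).* The lower bound follows from Propositions 3 and 4 with $\alpha=\lambda m$.

For the upper bound, we claim that $\mu(g)\ge0$ implies $g(t)\le t+c_0$ for all $t$. Suppose instead that $p=g(t)-t>p'>c_0$. Then $\phi_g(\ell)\le\ell+t-g(\ell+t)\le\ell-p$.

Apply Theorem 3 to the square with diagonal from $0$ to $re_1$, whose interior lies in $B(0,re_1)$. Whp it contains a path between these corners with $k$ edges and length at most $p'k$. In particular, $k\ge r/p'$. Thus $W_g(0,re_1)\le2p-(p-p')k$, and so $\mu(g)<0$. This proves the claim. Consequently,
$$\psi(\lambda)\le\inf_{\tau>0}\Big(\frac1\tau+\lambda c_0+\frac{\lambda\tau}2\Big)=\lambda c_0+\sqrt{2\lambda}.$$

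*Regularity.* By (6), $\psi(\lambda)$ is nondecreasing and $\psi(\lambda)/\lambda$ is nonincreasing. Hence $\Phi$ is continuous. For $\lambda'<\lambda$, take $\alpha=\lambda'm$ and let $m\to\infty$. Propositions 6 and 3 give $\Phi(\lambda')\le\liminf\sqrt{2\alpha m}\,\beta_D\le\Phi(\lambda)$. ∎

### 6.3 Proofs of Theorem 5 and Corollary 1

*Proof of Theorem 5.* Propositions 1 and 5 give the first assertion of (ii). Together with Proposition 2, they give (iii). Part (iv) is Proposition 4.

For (i), take any sequence with $m\to\infty$. After passing to a subsequence, one of four cases holds.

1. *$\alpha$ has a finite limit.* Then $\beta_D/\beta_C\to1$ by (iii) and (3), while $\Phi(\alpha/m)\to1$ by (7).
2. *$\alpha\to\infty$ and $\alpha/m\to0$.* Proposition 3 applies with every $\lambda>0$. By (7) and Proposition 5, $\sqrt{2\alpha m}\,\beta_D\to1$.
3. *$\alpha/m\to\lambda\in(0,\infty)$.* Propositions 3 and 6 and the continuity of $\Phi$ give $\sqrt{2\alpha m}\,\beta_D\to\Phi(\lambda)$.
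4. *$\alpha/m\to\infty$.* For each $\lambda$, eventually $\beta_D(\alpha,m)\le\beta_D(\lambda m,m)$. Proposition 3 and (8) give $\limsup m\beta_D\le c_0+\sqrt{2/\lambda}$. With Proposition 4, this yields $m\beta_D\to c_0$. By (8), also $\Phi(\alpha/m)/\sqrt{2\alpha m}\sim c_0/m$.

In the last three cases, $\beta_C\sim1/\sqrt{2\alpha m}$. This proves (i), and hence the rest of (ii). ∎

*Proof of Corollary 1.* The lower bound on the order follows from Propositions 4 and 5. Theorem 5(ii) and Lemma 3(a) give $\beta_C\le C/\sqrt{\alpha m}$ for all parameters. The upper bound then follows from Theorem 5(i) and (8) for large $m$, and from Lemma 3(a) for bounded $m$.

If $\alpha/m\to0$, then $m\to\infty$ and $\beta_D/\beta_C\to1$. Otherwise, $\alpha/m\ge\lambda>0$ along a subsequence. If $m\to\infty$ along a further subsequence, the ratio there has lower limit at least $\Phi(\lambda)>1$. If $m$ stays bounded, then $\alpha\to\infty$ and the ratio tends to infinity. ∎

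## 7 The Rectilinear-Euclidean Mixed Model

Now require the truck path to be 1-Lipschitz for $\|\cdot\|_1$, while the drones still fly Euclidean distances. Lemma 3 and Theorem 4 hold with the same proofs. Write $\beta_D'$ and $\beta_C'$ for the constants. Small sideways moves of the truck now have a first-order cost, and this changes the exponent.

**Theorem 7.** As $\alpha\to\infty$, $\sqrt{2\alpha m}\,\beta_C'\to1$ uniformly in $m$. If $m\to\infty$ and $\alpha/m\to\lambda\in(0,2]$, then
$$1+\frac\lambda{100}\le\liminf\frac{\beta_D'}{\beta_C'}\le\limsup\frac{\beta_D'}{\beta_C'}\le1+C\lambda.$$

*Proof.* The first claim holds because $\beta_C'\ge\beta_C$ and Proposition 1 uses horizontal lanes.

For the upper bound, measure all edges and end segments in $H_g$ and $W_g(0,re_1)$ by $\|\cdot\|_1$. Lemma 4 and Proposition 3 use only horizontal rectangles and the triangle inequality, so they remain valid. The stretched chain of Lemma 7 has rectilinear edge lengths $\sigma\xi+|\zeta|/\sigma$. Thus (12) holds with $C\sigma^{-2}$ in place of $C\sigma^{-4}$, which gives $1+C\lambda$.

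For the lower bound, use the price function of (13) with $\theta=100\sigma$. Let $z_-\le z_+$ be the absolute values of the coordinates of $z$. Since $\|z\|_1-|z|\ge z_-/2$,
$$\phi_g(\|z\|_1)-\frac{|z|}2\ge\frac{z_-}4+\frac{(z_+-\sigma)_+}2-\frac1\theta .$$
It follows that
$$I:=\int_{\mathbb R^2}e^{-\theta(\phi_g(\|z\|_1)-|z|/2)}dz\le8e\cdot\frac4\theta\Big(\sigma+\frac2\theta\Big)<1.$$
Except with probability at most $s^2e^{-\theta s}/(1-I)$, every chain in $Q_s$ therefore satisfies $H_g(\chi)\ge\frac12|\Gamma|-s$, where $\Gamma$ is the Euclidean polygon of $\chi$ itself.

This replaces Lemma 6 in the proof of Proposition 6, with $\frac12$ in place of $\mu$. By (13), that proof gives the lower bound $1+\lambda\sigma/\theta=1+\lambda/100$. In both bounds, the case $\alpha/m\to\lambda$ follows by perturbing $\lambda$. ∎

## 8 Concluding Remarks

For $n$ uniform customers in a square of area $A$, the optimal discrete Euclidean makespan is asymptotic to
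$$\Phi(\alpha/m)\sqrt{\frac{nA}{2\alpha m}}$$
when first $n$, and then both $\alpha$ and $m$, tend to infinity. In the continuous model, speed and fleet size enter this limit only through their product. In the discrete model, this remains true only while $\alpha/m\to0$. When $\alpha/m\to\infty$, the supply of stops is the bottleneck, and further speed has no first-order value.

Three limitations remain. We have not evaluated $\Phi$, $c_0$ or $\kappa$ in closed form. We do not determine $\beta_D$ at any finite pair $(\alpha,m)$, so the conjecture $\beta_D(2,1)\approx0.49$ of Lee et al. is not settled here. Finally, we follow their convention that a drone cannot return to its launch stop, and the lower bound of order $1/m$ relies on it.

## References

Agatz, N., Bouman, P. and Schmidt, M. (2018). Optimization approaches for the traveling salesman problem with drone. *Transportation Science* 52.

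Aldous, D. and Krikun, M. (2005). Percolating paths through random points. arXiv:math/0509492.

Beardwood, J., Halton, J. H. and Hammersley, J. M. (1959). The shortest path through many points. *Proceedings of the Cambridge Philosophical Society* 55.

Carlsson, J. G. and Song, S. (2018). Coordinated logistics with a truck and a drone. *Management Science* 64.

Fan, K. (1953). Minimax theorems. *Proceedings of the National Academy of Sciences* 39.

Gandolfi, A. and Kesten, H. (1994). Greedy lattice animals II: Linear growth. *Annals of Applied Probability* 4.

Hammersley, J. M. and Welsh, D. J. A. (1962). Further results on the rate of convergence to the connective constant of the hypercubical lattice. *Quarterly Journal of Mathematics* 13.

Howard, C. D. and Newman, C. M. (1997). Euclidean models of first-passage percolation. *Probability Theory and Related Fields* 108.

Jones, B. and Carlsson, J. G. (2026). Coordinated logistics with a truck and multiple sidekicks. *Transportation Science*, doi:10.1287/trsc.2021.0485.

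Kesten, H. (1986). Aspects of first passage percolation. *Lecture Notes in Mathematics* 1180.

Kingman, J. F. C. (1968). The ergodic theory of subadditive stochastic processes. *Journal of the Royal Statistical Society B* 30.

Lee, J. H., Hwang, T. and Kwon, C. (2026). Asymptotic bounds for the traveling salesman problem with drone. arXiv:2603.00328.

Morandi, N., Leus, R., Matuschke, J. and Yaman, H. (2022). The TSP with drones: The benefits of retraversing the arcs. arXiv:2207.03441.

Murray, C. C. and Chu, A. G. (2015). The flying sidekick traveling salesman problem. *Transportation Research Part C* 54.

Murray, C. C. and Raj, R. (2020). The multiple flying sidekicks traveling salesman problem. *Transportation Research Part C* 110.

Rhee, W. T. (1993). A matching problem and subadditive Euclidean functionals. *Annals of Applied Probability* 3.

van den Berg, J. (1996). A note on disjoint-occurrence inequalities for marked Poisson point processes. *Journal of Applied Probability* 33.

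Verges, J. (2024). Law of large numbers for greedy animals and paths in a Poissonian environment. arXiv:2410.15771.
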